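# A Short Analysis of Tensor Decomposition via Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tung, Smola and Anandkumar (2015) run the robust tensor power method on sketches and state a recovery guarantee for it. We give a short, self-contained analysis of this method. It follows a single number, the lead of one squared coordinate over all the others, which obeys a one-line recursion.

The guarantee is false as published. We show that it needs a normalization, and that its sketch length can be too small by nearly a factor of the dimension. Our corrected theorem keeps the noise tolerance and all three conclusions, and needs no eigengap. When the failure probability is small, it covers the original algorithm at the published sketch length. For every failure probability, it holds with the missing factor restored and one power update added after selection.

## 1 Introduction

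Many latent variable models can be learned by decomposing a noisy symmetric tensor into orthogonal rank-1 components. The robust tensor power method [1] does this by random restarts, power updates and deflation. Wang et al. [13] replace every contraction in the method by an estimate read from a sketch. Their main theorem (Theorem 2, detailed in their Theorem 3) asserts that all components are still recovered. In this paper we correct that theorem and prove it by elementary means.

**One potential function:** Let $x_j$ be the coordinates of the iterate along the eigenvectors, and scale the eigenvalues so that $\mu_j\le\mu_1=1$. Under noise of size $\theta$, the lead $D=x_1^2-\max_{j\ne1}\mu_j^2x_j^2$ satisfies
$$D_{\rm new}\ \ge\ \frac{2(D-4\theta)}{1+D}.$$
This inequality takes the iterate from a random start to a small neighborhood of an eigenvector. The same quantity gives a four-line analysis of the initialization.

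**One argument for both sketches:** A single orthogonality argument bounds the error of the ordinary tensor sketch and of the symmetric sketch of [13].

**A corrected statement:** At the published accuracy, no procedure can succeed from $o(n^3)$ oblivious linear measurements, while the published parameters can use as few as $O(n^2\log^2n)$. The theorem therefore cannot be proved as printed. Section 4 states what we prove in its place, and the one case we leave open.

**Related Works:** The original analysis [1] treats a slow and a fast phase separately. So does [13], which borrows a tangent argument from the matrix case [7] and thereby acquires an eigengap.

The simplest earlier analysis we know is that of Wang and Anandkumar [12], extended to higher orders in [6]; see also [10] for contractions estimated by sampling. It merges the two phases, but tracks a tangent, a separation ratio and every individual coordinate. Its deflation lemma has both coordinatewise and Euclidean parts. In return it tolerates larger noise of special form, which is not needed here. We track one scalar and pass only Euclidean errors between rounds. Auddy and Yuan [3] analyze power iteration with deflation from a warm start.

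Several ideas below are borrowed:

- That deflation errors are of second order near the remaining eigenvectors is due to [1], and was developed in [8].
- The bound $\sum_j\mu_jx_j^3\le\max_j\mu_j|x_j|$ is used in [8] to locate exact maximizers.
- Updating after selection is part of the algorithm of [1].
- Variance bounds for tensor sketches appear in [4, 9, 13]. We cancel common indices as [13] does, and take medians as in [5].
- The lower bound uses Assouad's method [2].

We have not found the recursion for $D$ or the lower bound in earlier work. The proof of our main theorem invokes no result from these papers.

## 2 Preliminaries

**Tensors and norms.** We view $\mathbf A\in\mathbb R^{n\times n\times n}$ as a trilinear form. The vector $\mathbf A(\mathbf I,u,u)$ has entries $\mathbf A(e_i,u,u)$. The norm $\|\mathbf A\|$ is the maximum of the form over triples of unit vectors. Each of the $n^2$ fibres has length at most $\|\mathbf A\|$, so $\|\mathbf A\|_F\le n\|\mathbf A\|$. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. We do not optimize constants.

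**Tensor sketch.** Given hashes $h_1,h_2,h_3:[n]\to\mathbb Z_b$ and signs $\xi_1,\xi_2,\xi_3$ independent of them, put
$$s_{\mathbf A}(t)=\sum_{h_1(i)+h_2(j)+h_3(l)=t}\xi_1(i)\xi_2(j)\xi_3(l)\,\mathbf A_{ijl}.$$
In the *ordinary* sketch the three hashes are independent, each is 2-wise independent, and the signs are independent and uniform in $\{\pm1\}$. In the *symmetric* sketch all modes share one 6-wise independent hash and one sign function, whose values are independent uniform fourth roots of unity.

For symmetric $\mathbf A$, one sketch estimates $\langle\mathbf A,\mathbf X\rangle$ by $\Re\langle s_{\mathbf A},s_{\mathbf X}\rangle$. For the symmetric sketch, $\mathbf X$ is first symmetrized and then set to zero outside $i\le j\le l$.

## 3 The sketched tensor power method

Let $\hat{\mathbf A}(u,u,u)$ be the median of $B$ independent estimates with $\mathbf X=u^{\otimes3}$. Define the $i$th entry of $\hat{\mathbf A}(\mathbf I,u,u)$ in the same way, with $\mathbf X=e_i\otimes u\otimes u$. As in the theorem of [13], every contraction uses fresh sketches. The *power update* of a unit vector $u$ is
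$$u'=\hat{\mathbf A}(\mathbf I,u,u)\big/\|\hat{\mathbf A}(\mathbf I,u,u)\|,$$
with $u'=u$ if the denominator vanishes.

**Algorithm 1** ([13]). Given a symmetric tensor $\bar{\mathbf T}$, set $\mathbf A=\bar{\mathbf T}$ and perform $k$ rounds:

1. Draw $L$ independent uniform unit vectors and apply $T$ power updates to each.
2. Score each result $u$ by $\hat{\mathbf A}(u,u,u)$. Let $w$ be the winner and $\hat\lambda$ its score.
3. Output $(\hat\lambda,\hat v)$ with $\hat v=w$, and replace $\mathbf A$ by $\mathbf A-\hat\lambda\hat v^{\otimes3}$.

**Algorithm 1⁺** is the same, except that $\hat v=w'$. By linearity, both algorithms need only sketches of $\bar{\mathbf T}$.

## 4 Error analysis

All proofs are in Appendix A.

### 4.1 Concentration of the sketch

**Theorem 1.** *Fix a symmetric $\mathbf A$, a tensor $\mathbf X$ with $\|\mathbf X\|_F\le1$, and $\zeta>0$. Suppose $B\ge2$ and $b\ge C\min\{\|\mathbf A\|_F^2/\zeta^2,\ n^6\}$. For either sketch, the median of $B$ estimates differs from $\langle\mathbf A,\mathbf X\rangle$ by more than $\zeta$ with probability $O(n^62^{-B}/b)$.*

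### 4.2 Guarantee for the power method

**Theorem 2.** *Let $\bar{\mathbf T}=\mathbf T+\mathbf E$ be symmetric, where $\mathbf T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}$ with orthonormal $v_i$ and $\lambda_1\ge\dots\ge\lambda_k>0$. Let $\delta\in(0,1)$ and $\epsilon>0$, and suppose that $\|\mathbf E\|\le\epsilon\le c\lambda_k/n$ and*
$$L\ge6k\log\frac{2k}\delta,\qquad T\ge C\log\frac{\lambda_1}\epsilon,\qquad B\ge C\log\frac{2n}\delta+\log_2\Big(1+\frac{LT}b\Big).$$
*With either sketch, run*

*(i) Algorithm 1 with $b\ge C\min\{\lambda_1^2\|\mathbf T\|_F^2/\epsilon^4,\ n^6\}$, or*

*(ii) Algorithm 1⁺ with $b\ge Cn\|\mathbf T\|_F^2/\epsilon^2$.*

*Then with probability at least $1-\delta$, after reordering the outputs, for all $i\in[k]$,*
$$\|\hat v_i-v_i\|\le\frac{1000\epsilon}{\lambda_i},\qquad|\hat\lambda_i-\lambda_i|\le10\epsilon,\qquad\Big\|\mathbf T-\sum_{j=1}^k\hat\lambda_j\hat v_j^{\otimes3}\Big\|\le C\epsilon.\tag{1}$$

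### 4.3 Comparison with the published statement

Write $\Delta_i=\lambda_i-\lambda_{i+1}$ for the eigengaps, with $\Delta_1=\lambda_1$ if $k=1$. Put $\Delta=\min_i\Delta_i$ and $r=\lambda_1/\lambda_k$. Theorem 2 of [13] assumes $\Delta>0$, $\|\mathbf E\|=\epsilon=O(1/(\lambda_1n))$, $B=\Omega(\log(n/\delta))$, and
$$T=\Omega\Big(\log\frac n\delta+\log\frac1\epsilon\cdot\max_i\frac{\lambda_i}{\Delta_i}\Big),\qquad b=\Omega\Big(\max\Big\{\frac{\|\mathbf T\|_F^2}{\epsilon^2\Delta^2},\ \frac{n^2\|\mathbf T\|_F^2}{\delta^4r^2\lambda_1^2}\Big\}\Big).\tag{2}$$
It describes $L$ as linear in $k$. The detailed version requires $L\ge k^{1.04}\log_2(k/\delta)$, and also $b\ge\|\mathbf T\|_F^2/\epsilon^2$. The claimed conclusion is
$$\|\hat v_i-v_i\|\le\epsilon,\qquad|\hat\lambda_i-\lambda_i|\le\lambda_i\epsilon/2,\qquad\Big\|\mathbf T-\sum_j\hat\lambda_j\hat v_j^{\otimes3}\Big\|\le C\epsilon.\tag{3}$$

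Two corrections are unavoidable. First, the eigenvalues must be bounded below. The instances $\mathbf T=(\lambda\pm\epsilon)v^{\otimes3}$, $\mathbf E=\mp\epsilon v^{\otimes3}$ give the same input, and for $\lambda<2$ no $\hat\lambda$ satisfies (3) for both. Second, the sketch length in (2) is too small even for large eigenvalues.

**Proposition 1.** *Fix $\lambda\ge1$, let $n\to\infty$ through even values, and let $0<\epsilon\le1/n$. Suppose a procedure sees only $o(n^3)$ linear measurements of $\bar{\mathbf T}$, chosen independently of $\bar{\mathbf T}$. Then on some input with $k=2$, $(\lambda_1,\lambda_2)=(2\lambda,\lambda)$ and $\|\mathbf E\|=\epsilon$, it finds both eigenvectors to within $\epsilon$ with probability at most $0.51+o(1)$.*

For this spectrum, $\delta=1/4$ and $\epsilon=c/(\lambda_1n)$, the published parameters use $O(n^2\log^2n)$ measurements in total, fresh sketches included. So the published theorem fails. In this regime, the sketch length in Theorem 2(ii) is optimal up to a factor $O(\log^2n)$.

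In the published form, our result reads as follows.

**Corollary 1.** *Suppose $\lambda_k\ge2000$, $\Delta>0$ and $\|\mathbf E\|=\epsilon\le c/(\lambda_1n)$. Take $L=\lceil6k\log(2k/\delta)\rceil$, take $T$ and $B$ of the published orders, and let $b$ satisfy (2), all with large enough constants. Then (3) holds with probability at least $1-\delta$*

*(i) for Algorithm 1, whenever $\delta\le(\epsilon/\lambda_1)\sqrt{n/r}$;*

*(ii) for Algorithm 1⁺ and every $\delta$, provided also $b\ge Cn\|\mathbf T\|_F^2/\epsilon^2$.*

**What remains open.** We do not know whether the extra update in (ii) can be dropped. Bounds on the size of the contraction errors are not enough to drop it.

To see this, take $\mathbf A=v^{\otimes3}$ and $n\ge2$, and allow arbitrary vector errors of length $\eta$ and score errors of size $\zeta$. A start with $\langle v,u\rangle^2\le\eta/2$ has constant probability when $\eta\asymp1/n$. The errors can hold such a run orthogonal to $v$, move it in the last step to distance $\Theta(\sqrt\zeta)$ from $v$, and let it win the selection. Case (i) prevents this with more accurate scores, and case (ii) repairs it with one update.

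## 5 Conclusion

The sketched tensor power method can be analyzed with one scalar recursion, one local estimate and a first-order expansion of the deflation error. Two questions remain: whether actual sketches need the update after selection, and, as asked in [13], whether sketches can be reused between contractions.

## Appendix A: Proofs

### A.1 Analysis of the sketch error

*Proof of Theorem 1.* A *letter* is an index for the symmetric sketch, and a pair (mode, index) for the ordinary one. Each letter has one sign and one hash value. For a multiset $\alpha$ of letters, let $\chi(\alpha)$ be the product of its signs and $H(\alpha)$ the sum of its hash values.

Every index triple gives a multiset of three letters. Let $A_\alpha$ and $X_\alpha$ be the sums of the entries of the two sketched tensors over the triples that give $\alpha$. Then
$$\sum A_\alpha X_\alpha=\langle\mathbf A,\mathbf X\rangle,\qquad\sum A_\alpha^2\le6\|\mathbf A\|_F^2,\qquad\sum X_\alpha^2\le1.$$
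Expand $\langle s_{\mathbf A},s_{\mathbf X}\rangle$ and cancel common letters. The error of one estimate is the real part of
$$Z=\sum_{\alpha,\beta}\chi(\alpha)\overline{\chi(\beta)}\;\mathbf 1[H(\alpha)=H(\beta)]\sum_\gamma A_{\alpha+\gamma}X_{\beta+\gamma}.$$
Here $\alpha,\beta$ are disjoint nonempty multisets of equal size at most 3. For the ordinary sketch they occupy the same modes, with one letter in each.

Each letter of $\alpha+\beta$ contributes a power of its sign that has mean zero. So two terms are orthogonal unless they use the same set of letters, and only $O(1)$ terms use any given set. Each indicator equals 1 with probability at most $3/b$: its hash values are independent, and a congruence $mh\equiv a\pmod b$ with $1\le m\le3$ has at most three solutions. By Cauchy–Schwarz,
$$\mathbb E|Z|^2\le O(1/b)\sum_{\alpha,\gamma}A_{\alpha+\gamma}^2\sum_{\beta,\gamma}X_{\beta+\gamma}^2=O(\|\mathbf A\|_F^2/b).$$
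There are $O(n^6)$ indicators, so also $\Pr[Z\ne0]=O(n^6/b)$. Hence $p=\Pr[|Z|>\zeta]$ is both at most $1/16$ and $O(n^6/b)$. The median fails only if at least half of the estimates fail, which has probability at most $2^Bp^{B/2}\le16\cdot2^{-B}p$. ∎

### A.2 Analysis of the power method

#### A.2.1 Recovering one eigenvector

Consider one round on
$$\mathbf A=\sum_{j\in S}\mu_jv_j^{\otimes3}+\mathbf R,\qquad 0<\mu_j\le\mu_1=1,$$
where $1\in S\subseteq[k]$ and $\mathbf R$ is symmetric. Suppose that $0<\zeta\le\eta$, that $\theta\le\sqrt\eta/1000$, and that
$$\|\mathbf R\|+\eta\le\theta,\qquad\|\mathbf R(\mathbf I,v_j,v_j)\|\le\eta,\qquad\mathbf R(v_j,v_j,v_j)=0\qquad(j\in S).\tag{4}$$
In particular, $\eta\le\theta\le10^{-6}$. For a unit vector $u$, write $x_j=\langle v_j,u\rangle$ and define its *lead*
$$D(u)=x_1^2-\max_{j\in S\setminus\{1\}}\mu_j^2x_j^2,$$
where an empty maximum is 0.

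**Lemma 1.** *A uniform unit vector has lead at least $1/(5n)$ with probability at least $1/(6k)$.*

*Proof.* Write $u=g/\|g\|$ with $g$ standard Gaussian. Put $Y_j=\langle v_j,g\rangle^2$ and $M=\max_{j\in S\setminus\{1\}}Y_j$. The density $\phi(y)\propto y^{-1/2}e^{-y/2}$ of $Y_1$ has increasing ratio $\phi(y+1)/\phi(y)$. The mean of this ratio given $Y_1\ge y$ is $\Pr[Y_1\ge y+1]/\Pr[Y_1\ge y]$, which is therefore smallest at $y=0$. By independence and symmetry,
$$\Pr[Y_1\ge M+1]\ge\Pr[Y_1\ge1]\,\Pr[Y_1\ge M]\ge0.31/k.$$
Chebyshev's inequality gives $\Pr[\|g\|^2>5n]\le1/(8n)\le1/(8k)$. Finally, $D(u)\ge(Y_1-M)/\|g\|^2$. ∎

The next two lemmas are deterministic. They assume that every vector contraction has error of length at most $\eta$, and that every score has error at most $\zeta$.

**Lemma 2.** *Let $u$ be a unit vector.*

*(a) If $D=D(u)\ge4\theta$, then $D(u')\ge2(D-4\theta)/(1+D)$.*

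*(b) If $\mu_j\ge1/2$ and $u$ is within $d\le1/3$ of $v_j$ or $-v_j$, then $\|u'-v_j\|\le12(d^2+\eta)$.*

*Proof.* We have $u'=z/\|z\|$, where $z=\sum_i\mu_ix_i^2v_i+e$ and $\|e\|\le\theta$.

(a) Write $D=p-q$ with $p=x_1^2$. Then $\langle z,v_1\rangle\ge p-\theta>0$, and $\mu_i|\langle z,v_i\rangle|\le q+\theta$ for $i\ne1$. Hence
$$\|z\|^2D(u')\ge(p-\theta)^2-(q+\theta)^2=(p+q)(D-2\theta).$$
Put $N=\sqrt{(p+q)(1+D)/2}$ and $s=\theta/D$. Then $N\ge D$ and
$$\sum_i\mu_i^2x_i^4\le p^2+q(1-p)=N^2-\tfrac12D(1-D)\le N^2.$$
So $\|z\|\le N+\theta\le(1+s)N$, and
$$D(u')\ge\frac{2D}{1+D}\cdot\frac{1-2s}{(1+s)^2}\ge\frac{2D}{1+D}\,(1-4s).$$

(b) The vector $\sum_i\mu_ix_i^2v_i$ is within $2(1-x_j^2)\le2d^2$ of $\mu_jv_j$. By (4) and $\theta^2\le\eta$, we have $\|e\|\le2\eta+2\theta d\le3\eta+d^2$. So $\|z-\mu_jv_j\|\le3(d^2+\eta)<\mu_j$. Normalizing gives $\|u'-v_j\|\le2\|z-\mu_jv_j\|/\mu_j\le12(d^2+\eta)$. ∎

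**Lemma 3.** *Suppose $T\ge C\log(1/\theta)$ and some start has lead at least $40\theta$. Then for some $j\in S$, the winner $w$ and its score satisfy $|\hat\lambda-\mu_j|\le4\eta$ and $\|w'-v_j\|\le216\eta$. If $\zeta\le\eta^2$, then also $\|w-v_j\|\le216\eta$.*

*Proof.* Follow that start, using Lemma 2(a). While $D\le1/2$, each update multiplies $D$ by at least $1.2$. From then on,
$$1-D(u')\le\tfrac23\big(1-D(u)+8\theta\big),$$
a recursion with fixed point $16\theta$. After $T-2$ updates we thus have $1-x_1^2\le1-D\le17\theta$, so the iterate is within $\sqrt{34\theta}$ of $\pm v_1$. By Lemma 2(b), the last two iterates are within $420\theta$ and $24\eta$ of $v_1$, respectively.

For any unit $u$ and $j\in S$, put $y=u-v_j$ and $d=\|y\|$. By (4),
$$|\mathbf R(u,u,u)|=|3\mathbf R(y,v_j,v_j)+\mathbf R(y,y,2v_j+u)|\le3\eta d+3\theta d^2.\tag{5}$$
At the end of our run, with $j=1$ and $d\le24\eta$, this gives
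$$\mathbf A(u,u,u)\ge x_1^3-(1-x_1^2)-3\eta d-3\theta d^2\ge1-3d^2-3\eta d\ge1-1800\eta^2.$$
The winner therefore has $\mathbf A(w,w,w)\ge1-1800\eta^2-2\zeta$.

Now let $x_i$ be the coordinates of $w$, choose $j$ to maximize $\mu_jx_j$, and put $d=\|w-v_j\|$. Since $\|\mathbf R\|\le\theta$,
$$\tfrac12\le\sum_i\mu_ix_i^3\le\mu_jx_j=\mu_j(1-d^2/2).$$
Thus $\mu_j\ge1/2$. Using (5) and $3\eta d\le d^2/10+23\eta^2$, we get
$$1-1800\eta^2-2\zeta\ \le\ \mathbf A(w,w,w)\ \le\ \mu_j-d^2/8+23\eta^2.$$
As $\mu_j\le1$, it follows that $|\hat\lambda-\mu_j|\le1800\eta^2+3\zeta\le4\eta$ and $d^2\le8(1823\eta^2+2\zeta)$. If $\zeta\le\eta^2$, then $d\le121\eta$. In every case $d^2\le17\eta$, and Lemma 2(b) gives $\|w'-v_j\|\le216\eta$. ∎

#### A.2.2 Deflation

**Lemma 4.** *Let $F\subseteq[k]$ and $\gamma\le\lambda_k$. Suppose $|\hat\lambda_i-\lambda_i|\le\gamma$ and $\|\hat v_i-v_i\|\le\gamma/\lambda_i$ for $i\in F$. Then $\mathbf Q=\sum_{i\in F}(\lambda_iv_i^{\otimes3}-\hat\lambda_i\hat v_i^{\otimes3})$ satisfies*
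$$\|\mathbf Q\|\le7\gamma+8k\gamma^2/\lambda_k,\qquad\|\mathbf Q(\mathbf I,v_j,v_j)\|\le8k\gamma^2/\lambda_k\quad(j\notin F).$$

*Proof.* Write $\hat v_i=v_i+y_i$ and expand, noting that $\|y_i\|\le\gamma/\lambda_k\le1$ and $\|\hat\lambda_iy_i\|\le2\gamma$. At most $4k$ terms have two or more factors $y_i$. Each has norm at most $2\gamma^2/\lambda_k$.

The other terms form four sums over $i$: that of $(\lambda_i-\hat\lambda_i)v_i^{\otimes3}$, and those of the three arrangements of $-\hat\lambda_i\,y_i\otimes v_i\otimes v_i$. Each such term contains $v_i$ at least twice, so it vanishes on $(\mathbf I,v_j,v_j)$ for $j\notin F$. Moreover, $\sum_i|\langle v_i,a\rangle\langle v_i,a'\rangle|\le1$ for unit vectors $a,a'$. So the four sums have norms at most $\gamma,2\gamma,2\gamma,2\gamma$. ∎

#### A.2.3 Main theorem

*Proof of Theorem 2.* Set $\zeta_0=\epsilon^2/\lambda_1$ in case (i), and $\zeta_0=\epsilon/\sqrt n$ in case (ii). In both cases $\sqrt n\,\zeta_0\le\epsilon$.

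Suppose the outputs so far are matched to distinct indices, forming a set $F$, and satisfy the first two bounds in (1). Apply Lemma 4 with $\gamma=1000\epsilon$. For small $c$ we have $8k\gamma^2/\lambda_k\le\epsilon$. With $S=[k]\setminus F$, the current tensor is $\mathbf A=\sum_{j\in S}\lambda_jv_j^{\otimes3}+\mathbf E+\mathbf Q$, where
$$\|\mathbf Q\|\le7001\epsilon,\qquad\|(\mathbf E+\mathbf Q)(\mathbf I,v_j,v_j)\|\le2\epsilon\quad(j\in S).\tag{6}$$
In particular, $\|\mathbf A\|_F\le\|\mathbf T\|_F+7002n\epsilon\le2\|\mathbf T\|_F$.

Put $\mu_j=\mathbf A(v_j,v_j,v_j)$ and $\mathbf R=\mathbf A-\sum_{j\in S}\mu_jv_j^{\otimes3}$. Then $|\mu_j-\lambda_j|\le2\epsilon$ and $\|\mathbf R\|\le7004\epsilon$. The vector $\mathbf R(\mathbf I,v_j,v_j)$ is the part of $(\mathbf E+\mathbf Q)(\mathbf I,v_j,v_j)$ orthogonal to $v_j$. Let $\mu=\max_{j\in S}\mu_j$, so that $\lambda_j/2\le\mu\le2\lambda_1$ for all $j\in S$.

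After relabeling, $\mathbf A/\mu$ satisfies (4) with
$$\eta=2\epsilon/\mu\le4c/n,\qquad\theta=4000\eta,\qquad\zeta=\zeta_0/\mu\le\eta.$$
For small $c$ we have $\theta\le\sqrt\eta/1000$ and $40\theta\le1/(5n)$. Also $1/\theta\le\lambda_1/\epsilon$, and in case (i), $\zeta\le\eta^2$.

Call the next round *sound* if some start has lead at least $1/(5n)$ and every median in the round has error at most $\zeta_0$. In a sound round, Lemma 3 gives a new index $j\in S$ with
$$\|\hat v-v_j\|\le432\epsilon/\mu\le1000\epsilon/\lambda_j,\qquad|\hat\lambda-\lambda_j|\le8\epsilon+2\epsilon.$$
So the induction continues. After $k$ sound rounds, the bound on $\mathbf Q$ in (6) is the third bound in (1).

It remains to bound the probability of a first unsound round. Condition on the past at each step. By Lemma 1, a round has no suitable start with probability at most $e^{-L/(6k)}\le\delta/(2k)$. The sketches are fresh and $\|\mathbf A\|_F\le2\|\mathbf T\|_F$, so Theorem 1 applies to each of the at most $3knLT$ medians. Their failure probabilities sum to $O(n^82^{-B}LT/b)\le\delta/2$. ∎

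*Proof of Corollary 1.* We check the hypotheses of Theorem 2.

- Since $\lambda_1\lambda_k\ge1$, we have $\epsilon\le c\lambda_k/n$.
- Since $\lambda_1\le1/\epsilon$, we have $\log(\lambda_1/\epsilon)\le2\log(1/\epsilon)$. So the published $T$ suffices.
- The first term for $b$ in (2) gives $b\ge(\lambda_1/\Delta)\log(1/\epsilon)$. So $\log(1+LT/b)=O(\log(2n/\delta))$, and the published $B$ suffices.
- In case (i), the condition on $\delta$ makes the second term for $b$ at least $\lambda_1^2\|\mathbf T\|_F^2/\epsilon^4$.

Finally, (1) implies (3) when $\lambda_k\ge2000$. ∎

### A.3 The lower bound

This section is not needed for Theorem 2. It uses one published fact [11, Lemma 1 and Theorem 1]: an $n\times n\times n$ tensor with independent standard Gaussian entries has norm at most $C_0\sqrt n$ with probability $1-o(1)$, where $C_0$ is an absolute constant.

*Proof of Proposition 1.* Let $n=2m+2$, and draw $s,t\in\{\pm1\}^m$ independently and uniformly. Put $v=(\alpha s,\beta t,0,0)$, where $\beta=10\epsilon/\sqrt m$ and $\alpha\in(0,1/\sqrt m]$ makes $v$ a unit vector. Let $\mathbf G$ be the symmetrization of an independent standard Gaussian tensor on the first $2m$ coordinates. With $\sigma=\epsilon/(C_0\sqrt n)$, take
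$$\mathbf T=2\lambda e_n^{\otimes3}+\lambda v^{\otimes3},\qquad\mathbf E=\epsilon e_{n-1}^{\otimes3}+\sigma\mathbf G.$$
The two parts of $\mathbf E$ use disjoint coordinates, so $\|\mathbf E\|=\max\{\epsilon,\sigma\|\mathbf G\|\}$. This equals $\epsilon$ with probability $1-o(1)$.

Fix the measurements. The data are a function of $P(\lambda v^{\otimes3}+\sigma\mathbf G)$, where $P$ is the orthogonal projection onto a space of symmetric tensors on $\mathbb R^{2m}$ of dimension $M=o(n^3)$. In that space, $P\mathbf G$ is standard Gaussian.

Put $a=(\alpha s,0)\in\mathbb R^{2m}$. Flipping $t_i$ moves $Pv^{\otimes3}$ by at most
$$6\beta\,\|P(e_{m+i}\otimes a\otimes a)\|+O(\beta\epsilon).$$
The functions $1$ and $s_js_l$ for $j<l$ are orthonormal, and $P$ has trace $M$. Therefore
$$\frac1m\sum_i\mathbb E\|P(e_{m+i}\otimes a\otimes a)\|^2\le\frac1m+\frac4{m^3}\sum_i\sum_{j<l}\|P(e_{m+i}\otimes e_j\otimes e_l)\|^2\le\frac1m+\frac{4M}{m^3}=o(1).$$

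Two Gaussians with covariance $\sigma^2I$ and means at distance $d$ have total variation distance at most $d/\sigma$. Here $\lambda\beta/\sigma=O(1)$. So, on average over $i$, $s$ and $t$, flipping $t_i$ changes the law of the data by $o(1)$ in total variation. Any guess of $t$ thus has an expected fraction of at most $1/2+o(1)$ correct signs.

Guess $t$ from the signs of the output vector with the smaller $n$th coordinate. If the procedure succeeds, this vector is within $\epsilon$ of $v$, so at most $\epsilon^2/\beta^2=m/100$ signs are wrong. The success probability $p$ therefore satisfies $0.99p\le1/2+o(1)$. Averaging over the inputs with $\|\mathbf E\|=\epsilon$ gives the required instance. ∎
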